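# Asymptotically Optimal Age of Processed Information in Long Shared Pipelines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor data often pass through many processing steps before they can be used, and these steps take random times. This paper considers $N$ nodes that transmit over one wireless channel into a shared pipeline of non-preemptive processors. Processing times are independent, with distributions that may depend on the processor but not on the node. A causal policy schedules transmissions and may reorder, hold, or drop packets. The objective is the weighted average age of processed information. Let $M$ and $V$ be the mean and variance of the latency of a lone packet, and let the weights $w_1\ge\dots\ge w_N$ have mean one. Suppose that the weights stay within a fixed ratio, each processing time is at most $\Delta$, and $1\ll N\ll V/\Delta^2$. We prove that the minimum age is
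$$M+(2+o(1))\frac{\sqrt V}{N}\sum_{i=1}^N\sqrt{w_i(w_i+\dots+w_N)}.$$
A drop-free Give-Way policy, with periodic transmissions and fixed priorities, attains this value. For equal weights the second term is asymptotic to $\frac43\sqrt{NV}$, whereas round robin with FIFO queues pays at least $(\sqrt2-o(1))\sqrt{NV}$. The same method gives the first-order optimum for a line of $K$ identical unreliable links, when $K$ grows in proportion to $N$ and the weights take finitely many values.

## I. Introduction

In a vehicle or a remote monitoring system, a measurement is decoded, filtered, and analyzed before anyone acts on it. Many sensors typically share the hardware for these steps. Sending more often makes each sensor's data fresher on arrival, but it also lengthens the queues inside the pipeline.

Freshness is measured by the age of information [2]. Nikunram, Meesena, Turner, and Supittayapornpong [1] studied the *age of information processed* (AoIP), which decreases only when processing ends. In their model each node has one dedicated processor with a constant processing time. They showed that drop-free policies lose nothing, derived a lower bound from a convex program over transmission rates, and gave $2$-optimal policies. They left random processing times for future work.

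Optimality and approximation results for many sources mostly concern a single hop [3], [4]. For one flow and many hops, Bedewy, Sun, and Shroff [5] showed that last-generated-first-served is optimal among non-preemptive work-conserving policies. For new-better-than-used service times, they bounded its gap to the optimum by a term linear in the number of hops. The ages of specific tandem disciplines are computed in [6]–[9], and stationary randomized multi-hop policies are optimized in [10]. To our knowledge, no earlier work identifies the optimum over all causal policies for many sources sharing many random stages.

In this paper, we pursue the questions of [1] for a shared pipeline with random processing times. This model complements the dedicated model of [1] and does not contain it. Dropping can no longer be dismissed by deleting wasted transmissions, because a policy may decide what to drop after observing processing times.

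We find that the optimum depends asymptotically on the processing times only through $M$ and $V$. No policy can avoid the term $M$. The remaining term is of smaller order in our regime, and we determine it with its exact constant. The optimal rates are proportional to $\sqrt{w_i/(w_i+\dots+w_N)}$, in place of the familiar $\sqrt{w_i}$. Our policy treats even identical nodes unequally: the nodes with the highest priority transmit least often.

The contributions are as follows.

- We give a lower bound for every causal policy, including those that drop and reorder packets (Lemma 3). We evaluate it for long pipelines in Theorem 1.
- We design the Give-Way policy and prove that it matches the bound under the assumptions in the abstract (Theorems 2 and 3). Corollary 1 covers identical processors with exponential tails, when $1\ll N\ll K/\ln^2K$.
- We determine the first-order optimum for a line of $K$ identical unreliable links with $K$ proportional to $N$ and finitely many weight values (Theorem 4). For unit weights and success probability $\alpha$, it is $\big(K+\frac N2+\frac43\sqrt{(1-\alpha)KN}\big)/\alpha$.

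Several tools are borrowed. The description of queues in series by last-passage times and their Brownian limit are in [11], and the link to random matrices is in [12], [13]. The delay of a paced stream is related to passage times in [16]. Our Brownian comparison follows the approach of [14], [15]. Bounding delays over nested priority classes is the achievable-region idea of [17]. Our own steps are a dual bound that converts passage times into weighted ages, and an overtaking argument that makes priorities almost free on non-preemptive processors.

Section II presents the model. Section III proves the lower bound. Section IV presents the policies and their guarantees, and Section V concludes. The Appendix proves the passage-time estimate.

## II. System Model

### A. Network and Processors

Time is slotted. In each slot at most one of the $N$ nodes transmits, and the transmission succeeds. A packet $p$ sent in slot $g_p\ge1$ is generated at time $g_p$ and reaches the base station at time $g_p+1$.

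Each packet must then be processed by processors $1,\dots,K$ in order, at most once by each. Every processor has an unlimited queue and runs one packet at a time, without interruption. A run of processor $k$ has the distribution of a positive integer random variable $D_k$. All durations are independent, and each is revealed only when its run ends. At that moment the packet joins the next queue. A processor *holds* the packets that it is running or that wait in its queue.

Let $f_p$ be the time at which $p$ leaves processor $K$, with $f_p=\infty$ if it never does. The latency of a lone packet has mean and variance
$$M=1+\sum_{k=1}^K\mathbb E D_k,\qquad V=\sum_{k=1}^K\operatorname{Var}D_k .$$

A policy decides who transmits, which packet a free processor starts, if any, and which packets are dropped. It may use the whole history and may randomize. It is *drop-free* if it drops nothing.

### B. Age of Information

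The AoIP of node $i$ is
$$A_i(t)=t-\max\big(\{0\}\cup\{g_p: p\text{ is from node }i,\ f_p\le t\}\big).$$
Let $U_i(s)$ be the first time at which a packet of node $i$ generated at or after $s$ leaves the pipeline. Then $A_i(t)$ counts the slots $s\in\{1,\dots,t\}$ with $U_i(s)>t$. Hence
$$\sum_{t=1}^TA_i(t)=\sum_{s=1}^T\min\{U_i(s)-s,\;T+1-s\}.\tag{1}$$

### C. System Objective

The weights satisfy $w_1\ge\dots\ge w_N>0$ and $\sum_iw_i=N$. Put $W_i=\sum_{j\ge i}w_j$. We study
$$J^\pi=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_{i=1}^Nw_i\,\mathbb EA_i(t),\qquad J^*=\inf_\pi J^\pi .$$

Let $\tau=\sqrt{V/N}$, so that $\sqrt{NV}=\tau N$. The *long-pipeline regime* is any sequence of systems with
$$D_k\le\Delta\ \text{ for all }k,\qquad w_1\le\beta w_N,\qquad N\to\infty,\qquad \Delta/\tau\to0. \tag{R}$$
Here $\beta$ is fixed. Everything else, including $K$, $\Delta$, and the distributions, may vary along the sequence. Note that $1/\beta\le w_i\le\beta$.

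Our target value is
$$L=\min_{r_1,\dots,r_N>0}\frac1N\sum_iw_i\Big(M+\frac1{2r_i}+2V\sum_{j\le i}r_j\Big)=M+\frac{2\sqrt V}{N}\sum_i\sqrt{w_iW_i}.\tag{2}$$
Exchanging the order of summation shows that the minimizer is $r_i^*=\frac12\sqrt{w_i/(VW_i)}$. Under (R), $L-M$ is of order $\sqrt{NV}$.

## III. Preliminary and Lower Performance Bound

### A. Passage Times

Let $D(k,n)$, for $1\le k\le K$ and $n\ge1$, be independent, with $D(k,n)$ distributed as $D_k$. Define
$$G(k,n)=\max\{G(k-1,n),G(k,n-1)\}+D(k,n),$$
with $G=0$ if $k=0$ or $n=0$, and write $G_n=G(K,n)$.

Thus $G_n$ is the time needed to push $n$ packets through an empty pipeline. It is also the largest sum of the entries along a path from $(1,1)$ to $(K,n)$ whose steps increase one coordinate by one. We call $n$ the *row*. A step in $k$ is *horizontal*, and a step in $n$ is *vertical*.

**Lemma 1 (Batch Bound).** *Fix a policy and a slot $s\ge1$. Let $f_1^s\le f_2^s\le\cdots$ be the departure times of the packets generated at or after $s$, padded with $\infty$. The system can be coupled with the array $D$ so that $f_n^s\ge s+1+G_n$ for all $n$.*

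*Proof.* Let the $n$th run of processor $k$ on such a packet last $D(k,n)$, and give all other runs separate variables. The variable used by a run is determined when the run starts, and none is used twice. This construction therefore has the correct law.

Let $F(k,n)$ be the end time of that run, or $\infty$ if it does not occur. Let $F(0,n)\ge s+1$ be the $n$th arrival time of such a packet. The run cannot start until the previous one has ended and $n$ such packets have reached processor $k$. Thus
$$F(k,n)\ge\max\{F(k-1,n),F(k,n-1)\}+D(k,n),$$
whatever is dropped or reordered. Induction proves the lemma. ∎

**Lemma 2 (Passage Times).** *Assume (R) and fix $\epsilon\in(0,1)$. For every sufficiently late system in the sequence, there is a random variable $Z\ge0$ with $\mathbb EZ^3\le\tau^3$ such that*
$$\big|1+G_n-M-2\sqrt{Vn}\big|\le\epsilon\tau(N+n)+Z\qquad\text{for all }n\ge1 .$$

The proof is in the Appendix. Condition (R) does not depend on the order of the processors, so the lemma also applies to the reversed pipeline.

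### B. Lower Performance Bound

**Lemma 3 (Dual Bound).** *Let $q:\mathbb R\to[0,\infty)$ be nonincreasing and zero for large arguments. Suppose that the numbers $\nu_i$ satisfy*
$$\frac{w_i}2\big((\nu_i-y)^+\big)^2\le\int_y^\infty q(x)\,dx\qquad\text{for all }i\text{ and }y.\tag{3}$$
*Then, in any system, every policy satisfies*
$$NJ^\pi\ge\sum_iw_i(\nu_i-1)-\mathbb E\sum_{n\ge1}q(1+G_n).$$

*Proof.* Choose a positive integer $y_0>\max_i\nu_i$ with $q(y_0)=0$. By (1),
$$\sum_{t\le T}A_i(t)\ge(T-y_0)(\nu_i-1)-\sum_{s=1}^{T-y_0}\big(\nu_i-1-U_i(s)+s\big)^+ .$$
In each nonzero term of the last sum, $U_i(s)=f_p$ for a packet $p$ of node $i$ with $s\le g_p\le T$. The weighted contribution of one such packet is at most
$$w_i\sum_{s\le g_p}(\nu_i-1-f_p+s)^+\le\frac{w_i}2\big((\nu_i-f_p+g_p)^+\big)^2\le\int_{f_p-g_p}^\infty q\le\sum_{s\le g_p}q(f_p-s),$$
where $s$ ranges over all integers up to $g_p$.

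The last expression does not depend on the node. Summing over packets bounds the total contribution by
$$\sum_{s=-y_0}^T\ \sum_{p:\,g_p\ge s}q(f_p-s).$$
For $s\ge1$, Lemma 1 and the monotonicity of $q$ bound the mean of the inner sum by $\mathbb E\sum_nq(1+G_n)$. This is finite because $G_n\ge n$. For $s\le0$, the inner sum is at most its value at $s=1$. Divide by $T$ and let $T\to\infty$. ∎

**Theorem 1 (Lower Bound).** *Under (R), $J^*\ge L-o(\sqrt{NV})$.*

*Proof.* Constants in $O(\cdot)$ depend only on $\beta$.

**Step 1: choice of $q$ and $\nu$.** For $u\in(0,N]$ let $w(u)=w_{\lceil u\rceil}$, and put
$$W(u)=\int_u^Nw,\qquad H(u)=2\sqrt{VW(u)},\qquad x(u)=\int_0^u\frac{2V\sqrt w}{H}.$$
Then $H'=-\sqrt w\,x'$. With $x^*=x(N)$, it follows that
$$x^*\le H(0)/\sqrt{w_N}\le2\sqrt\beta\,\tau N .$$

Define $h$ on $[0,x^*]$ by $h(x(u))=H(u)$. Extend it by zero to the right and with slope $-\sqrt{w_1}$ to the left. Its successive slopes are $-\sqrt{w_1},\dots,-\sqrt{w_N},0$, so $h$ is convex.

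The number $\xi_i=x(u)+H(u)/\sqrt{w_i}$ is constant for $u\in[i-1,i]$. By convexity, $h(x)\ge\sqrt{w_i}(\xi_i-x)^+$ for all $x$.

Let $q_0=-hh'$, using the right derivative. This function is nonincreasing, and
$$\int_x^\infty q_0=\tfrac12h(x)^2,\qquad q_0(x)\le\beta(x^*-x)^+ .$$
Hence $q(y)=q_0(y-M)$ and $\nu_i=M+\xi_i$ satisfy (3).

Integration by parts gives $\int_0^Nwx\,du=\int_0^NWx'\,du=\frac1{4V}\int_0^\infty h^2$. Also, $W(u)\ge W_{i+1}$ on $[i-1,i]$, where $W_{N+1}=0$, and $\sum_i\sqrt{w_i}(\sqrt{W_i}-\sqrt{W_{i+1}})\le\sqrt{\beta N}$. Therefore
$$\sum_iw_i\xi_i=\frac1{4V}\int_0^\infty h^2+\int_0^N\sqrt w\,H\,du\ \ge\ \frac1{4V}\int_0^\infty h^2+N(L-M)-O(\tau N).\tag{4}$$

**Step 2: the first rows.** Let $n_0=\lceil4\beta\rceil N$, and fix $\epsilon$ with $\epsilon(N+n_0)\le N$. Put $a=\epsilon\tau(N+n_0)+Z$. By Lemma 2,
$$\sum_{n\le n_0}q_0(1+G_n-M)\le\int_0^\infty q_0(2\sqrt{Vv}-a)\,dv=\frac1{4V}\int_{-a}^\infty h^2\le\frac1{4V}\int_0^\infty h^2+\frac{\beta a(x^*+a)^2}{4V}.$$
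The last term has mean $O(\epsilon\tau N^2)$ for large $N$.

**Step 3: the remaining rows.** Split the rows into consecutive groups of $n_0$. Let $Z_l$ be the smallest valid value of $Z$ in Lemma 2 for group $l$, restricted to $n\le n_0$. These variables are independent.

If $n>jn_0$, then $G_n$ is at least the passage time of each of the first $j$ groups. Since $2\sqrt{Vn_0}\ge4\sqrt\beta\,\tau N$, we get
$$1+G_n-M\ge x^*+\tau N-Z_l\qquad\text{for every }l\le j.$$
Consequently,
$$\mathbb E\,q_0(1+G_n-M)\le\beta\,\mathbb E\min_{l\le j}(Z_l-\tau N)^+\le\beta\tau N^{-(j-1)} .$$
The rows $n>n_0$ therefore contribute $O(\tau N)$ in total.

Lemma 3, inequality (4), and Steps 2 and 3 give $J^*\ge L-O(\epsilon\tau N)$ for all late systems. Since $\epsilon$ can be arbitrarily small, the theorem follows. ∎

## IV. Scheduling Policies

### A. Give-Way Policy

Formula (2) suggests that a node should be delayed only by nodes of higher priority. Ordinary non-preemptive priority does not ensure this. An urgent packet can trail another packet through many processors and be blocked by it repeatedly, without the two ever waiting in the same queue. The Give-Way policy lets the urgent packet pass after the first encounter.

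Fix an integer $P$. Split the nodes into classes $1,\dots,P$ of consecutive indices, with sizes $N_c\in\{\lfloor N/P\rfloor,\lceil N/P\rceil\}$. A smaller class has higher priority. Let $\hat w_c$ be the largest weight in class $c$, and let $\hat W_c=\sum_{b\ge c}N_b\hat w_b$. Let $\ell_c$ be the least multiple of $P$ with
$$\ell_c\ge\frac2{N_c}\sqrt{V\hat W_c/\hat w_c}.$$

Class $c$ owns the slots $c,\,c+\ell_c,\,c+2\ell_c,\dots$, and its nodes use them in turn. Each of these nodes therefore transmits with period $m_c=N_c\ell_c$. Different classes use different residues modulo $P$, so transmissions never collide.

**Algorithm 1: Give-Way rule at processor $k$.** At each integer time, after all finished packets have moved:

1. If the processor is running or its queue is empty, do nothing.
2. Otherwise, let $b$ be the smallest class in its queue.
3. If $k\ge2$ and processor $k-1$ holds a packet of class smaller than $b$, stay idle. We say that processor $k$ *gives way*.
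4. Otherwise, start the class-$b$ packet that arrived first.

The policy is drop-free. The nodes need no feedback, and each processor observes only itself and its predecessor.

**Example.** A class-1 packet reaches processor 5 while a class-2 packet is running there. When that run ends, the class-2 packet moves to processor 6. Processor 6 gives way until the class-1 packet arrives and then runs it first.

Below, constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $P$ and $\beta$. Let $R_c=\sum_{b\le c}1/\ell_b$ be the total rate of the first $c$ classes. Under (R),
$$\ell_c=\Theta(\tau),\qquad R_c=\Theta(1/\tau),\qquad VR_c^2=\Theta(N).$$

**Lemma 4 (Short Stalls).** *If a processor holds a packet of class at most $a$ at time $t$, then it completes a packet of class at most $a$ during $(t,\,t+2^a\Delta]$.*

*Proof.* We use induction on $a$. Any current run ends within $\Delta$ slots. If it does not already give the conclusion, the processor is then free, and its smallest waiting class is some $b\le a$.

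If it gives way, the induction hypothesis delivers a packet of smaller class within $2^{b-1}\Delta$ slots. It never gives way when $b=1$. It thus idles for at most $\sum_{b=2}^a2^{b-1}\Delta=(2^a-2)\Delta$ slots, and then completes a packet of class at most $a$ within $\Delta$ more. ∎

Define the excess latency $d_p=f_p-g_p-M$. The next lemma shows that, for every $c$ at once, the first $c$ classes have average excess latency at most about $VR_c$.

**Lemma 5 (Delay of the Leading Classes).** *Assume (R), fix $P$, and stop all transmissions after slot $T\ge\tau N$. Then, for every $c$ and uniformly in $T$,*
$$\frac1T\,\mathbb E\sum_{p\text{ of class}\le c}d_p\le(1+o(1))VR_c^2 .$$

*Proof.* Call the packets of class at most $c$ *marked*, and let $g_1<g_2<\cdots$ be their generation times. By Lemma 4, all packets leave within a bounded time.

Let $F(k,n)$ and $D(k,n)$ be the end time and duration of the $n$th marked run of processor $k$. Put $F(0,n)=g_n+1$ and $F(k,0)=0$. As in Lemma 1, the $D(k,n)$ are independent with the prescribed laws. Write
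$$F(k,n)=\max\{F(k-1,n),F(k,n-1)\}+e(k,n)+D(k,n).\tag{5}$$
Lemma 4 gives $0\le e(k,n)\le2^P\Delta$. We call the cell $(k,n)$ *stalled* if $e(k,n)>0$.

**Step 1: each stall forces an overtaking.** Consider the order in which processor $k$ runs the packets. For $k=0$, use the order of transmission. Define:

- $\eta_a(k,n)$, for $a<c$, as the number of packets of class at most $a$ among the first $n$ marked packets;
- $\zeta(k,n)$ as the number of unmarked packets before the $n$th marked packet.

A packet can be overtaken only by one of smaller class. Hence $\eta_a(k,n)$ is nondecreasing in $k$, and the set counted by $\zeta(k,n)$ can only shrink as $k$ grows.

Let $(k,n)$ be stalled. There are two cases.

*(a) Processor $k$ gives way at some time during the stall.* Let $b\le c$ be its smallest waiting class at that time. The first $n$ marked packets from processor $k-1$ have arrived, exactly $n-1$ marked packets have been run, and none of class below $b$ is waiting. Thus $\eta_{b-1}(k,n-1)\ge\eta_{b-1}(k-1,n)$. The processor stays idle at least until a packet of class below $b$ arrives, so its next run has class below $b$. Therefore
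$$\eta_{b-1}(k,n)>\eta_{b-1}(k-1,n).$$

*(b) It does not give way.* Then it is running an unmarked packet $u$ when the stall begins, and $u$ is counted by $\zeta(k,n)$. Suppose $k<K$. From the end of that run until $F(k,n)$, processor $k$ holds a marked packet, so processor $k+1$ does not start $u$. By time $F(k,n)$, $n$ marked packets have reached processor $k+1$, and all of them are run before $u$. Therefore
$$\zeta(k+1,n)<\zeta(k,n).$$

**Step 2: stalls on a critical path.** Fix $n$ and trace (5) backwards from $(K,n)$. From a cell $(k,n')$, step to $(k,n'-1)$ if $F(k,n'-1)\ge F(k-1,n')$, and to $(k-1,n')$ otherwise. The trace ends at $(0,n-j+1)$, where $j$ is the number of rows visited. Now read this path forwards.

At a vertical step, a marked packet is already waiting when the previous marked run ends. No unmarked run can intervene, so $\zeta$ is unchanged. Along the whole path, then, each $\eta_a$ is nondecreasing and $\zeta$ is nonincreasing.

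Put $\psi=\sum_{a<c}\eta_a-\zeta$. By Step 1, each stalled cell that is both entered and left horizontally accounts for its own unit of increase of $\psi$. At most $2j$ cells are not of this kind. Moreover, $\psi(0,n)-\psi(0,n-j+1)\le Pj$. The path therefore has at most
$$I_n+(P+2)j$$
stalled cells, where $I_n=\psi(K,n)-\psi(0,n)$.

Let $I$ be the number of pairs of packets that leave in the opposite order to their transmission. Each of the sums $\sum_n[\eta_a(K,n)-\eta_a(0,n)]$ and $\sum_n[\zeta(0,n)-\zeta(K,n)]$ counts a subset of these pairs. Hence $\sum_nI_n\le PI$.

**Step 3: length of the path.** A closed interval of length $y$ contains at most $R_cy+P$ marked generation times. Thus $g_n-g_{n-j+1}\ge(j-P)/R_c$.

Fix a small $\epsilon>0$, and apply Lemma 2 to the array read backwards from $(K,n)$. Call its error variable $Z_n$. For late systems $2^P(P+2)\Delta\le\epsilon\tau$, so summing (5) along the path gives
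$$F(K,n)-g_n-M\le2\sqrt{Vj}-j\Big(\frac1{R_c}-2\epsilon\tau\Big)+\epsilon\tau N+\frac P{R_c}+Z_n+2^P\Delta I_n .$$
The first two terms together are at most $V/(1/R_c-2\epsilon\tau)=(1+O(\epsilon))VR_c$. The next three have mean $O(\epsilon)VR_c$ for large $N$, because $VR_c=\Theta(\tau N)$.

The left sides sum to $\sum_{p\text{ marked}}d_p$, and there are at most $R_cT+P$ of them. Therefore
$$\frac1T\,\mathbb E\sum_{p\text{ marked}}d_p\le(1+O(\epsilon))VR_c^2+O(\Delta)\frac{\mathbb EI}T.\tag{6}$$

**Step 4: the number of overtakings.** Let $Y_p$ be the positive part of $M-1$ minus the total run time of $p$. Then $d_p\ge-Y_p$ and $\mathbb EY_p\le\sqrt V$.

If $p'$ is sent after $p$ and leaves before it, then $0<g_{p'}-g_p\le d_p^++Y_{p'}$. So $g_{p'}-g_p$ is at most $2d_p^+$ or at most $2Y_{p'}$. Counting both kinds of pairs and using $d_p^+\le d_p+Y_p$ gives
$$I\le\sum_p\big(2R_Pd_p+4R_PY_p+2P\big).$$
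With $S=\frac1T\mathbb E\sum_pd_p$, summed over all packets, this yields
$$\mathbb EI/T\le O(1/\tau)\,(S+\sqrt N).$$

Take $c=P$ in (6). Since $\Delta/\tau\to0$, we obtain $S=O(N)$. Hence $\Delta\,\mathbb EI/T=o(N)$. Substituting this into (6) for each $c$ and letting $\epsilon\to0$ proves the lemma. ∎

**Theorem 2 (Performance Guarantee of Give-Way).** *Under (R), the Give-Way policy with a fixed number $P$ of classes satisfies*
$$J^{GW}\le L+\Big(\frac{C_\beta}{\sqrt P}+o(1)\Big)\sqrt{NV},$$
*where $C_\beta$ depends only on $\beta$.*

*Proof.* Stopping transmissions after slot $T$ does not change the ages up to time $T$. Let node $i$ be in class $c$. Its packets leave in order. After its first transmission, its age is therefore at most the time since its last transmission, plus $m_c$ times the number of its packets still in the system. Summing over time,
$$\sum_{t\le T}A_i(t)\le\frac{Tm_c}2+m_c\sum_{p\text{ from }i}(f_p-g_p)+O(m_c^2).\tag{7}$$

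The node sends at most $T/m_c+1$ packets, and $\mathbb Ed_p\ge0$ for each. With $S_c=\frac1T\mathbb E\sum_{p\text{ of class }c}d_p\ge0$, we get
$$N(J^{GW}-M)\le\limsup_{T\to\infty}\sum_c\hat w_cm_c\Big(\frac{N_c}2+S_c\Big).$$

Put $a_c=2\sqrt{V\hat w_c\hat W_c}$ and $a_{P+1}=0$. This sequence is nonincreasing, and $a_c\le\hat w_cm_c\le(1+o(1))a_c$. Summation by parts and Lemma 5 give
$$\sum_ca_cS_c=\sum_c(a_c-a_{c+1})\sum_{b\le c}S_b\le(1+o(1))V\sum_ca_c(R_c^2-R_{c-1}^2),$$
where $R_0=0$. Since $R_c^2-R_{c-1}^2\le2R_c/\ell_c$ and $a_c/\ell_c\le\hat w_cN_c$,
$$V\sum_ca_c(R_c^2-R_{c-1}^2)\le2V\sum_c\hat w_cN_cR_c=2V\sum_c\frac{\hat W_c}{\ell_c}\le\frac12\sum_cN_ca_c .$$
Thus $N(J^{GW}-M)\le(1+o(1))\sum_cN_ca_c$.

It remains to undo the rounding. Rounding each weight up to the largest in its class adds at most $\beta\lceil N/P\rceil$ to the total weight. For $i$ in class $c$, it follows that $0\le\hat W_c-W_i\le2\beta\lceil N/P\rceil$. Also,
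$$\sqrt{\hat w_c\hat W_c}\le\sqrt{w_iW_i}+\sqrt{(\hat w_c-w_i)\hat W_c}+\sqrt{w_i(\hat W_c-W_i)}.$$
By the Cauchy–Schwarz inequality, the last two terms sum over $i$ to at most $N^{3/2}/\sqrt P$ times a constant depending only on $\beta$. Comparing with (2) proves the theorem. ∎

**Theorem 3 (Optimal Age).** *Under (R),*
$$J^*=M+(2+o(1))\frac{\sqrt V}N\sum_{i=1}^N\sqrt{w_iW_i},$$
*and drop-free policies attain this value. For equal weights, $J^*=M+(\frac43+o(1))\sqrt{NV}$.*

*Proof.* Combine Theorems 1 and 2, letting $P$ grow sufficiently slowly along the sequence. For equal weights, use $\sum_{i\le N}\sqrt i\sim\frac23N^{3/2}$. ∎

**Corollary 1 (Unbounded Processing Times).** *Let all $D_k$ have one fixed nonconstant law with $\mathbb Ee^{\lambda D_k}<\infty$ for some $\lambda>0$. If $w_1\le\beta w_N$, $N\to\infty$, and $N\ln^2K/K\to0$, then the conclusion of Theorem 3 holds.*

*Proof.* Choose $\Delta=O(\ln K)$ with $\Pr(D_k>\Delta)\le K^{-50}$. Truncation at $\Delta$ changes $M$ and $V$ by $o(1)$, and the truncated systems satisfy (R). Truncation can only decrease $G_n$, so the lower bound follows from Lemma 3 as before.

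For the upper bound, run Give-Way in rounds. Each round transmits for $T=K^4$ slots and then waits until the pipeline is empty.

First consider the truncated system. Take $c=P$ in (5). Each cell of a critical path contributes at most $(2^P+1)\Delta$, and a path with $j$ rows starts at least $(j-P)/R_P$ slots before $g_n$. Since $\Delta R_P\to0$, the pipeline empties within $O(K\Delta)$ slots. Every round thus starts with ages $O(K\Delta)$.

Let $B_i=\sum_{t\le T}A_i(t)$ for a round started from the initial state of Section II. Both $A_i(T)$ and the number of slots $t\le T$ before node $i$'s first departure are at most $\sqrt{2B_i}$. The inherited age and the final wait therefore add $O(K\Delta\sqrt{B_i}+K^2\Delta^2)$ to $B_i$. By (7) and Lemma 5, the weighted average of $\mathbb EB_i/T$ obeys the bound of Theorem 2, and in particular is $O(K)$. The added terms thus average to $o(T)$.

Now return to the original system. Some processor runs whenever the pipeline is nonempty. A round therefore lasts at most $T+1$ slots plus the sum of at most $K^5$ run times, and its length has fourth moment $O(K^{20})$. It differs from the truncated round with probability at most $K^{-45}$.

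A node's age sum over a round is at most the square of the combined length of that round and the previous one. By the Cauchy–Schwarz inequality, differing rounds add $o(1)$ to its mean. Every round lasts at least $T$ slots, so the bound of Theorem 2 follows. ∎

### B. Comparison with Round Robin

**Proposition 1 (Round Robin).** *Assume (R) and equal weights. Suppose that every node transmits exactly once every $m$ slots, for some $m$, and that all packets leave in their order of transmission. Then $J^\pi\ge M+(\sqrt2-o(1))\sqrt{NV}$.*

*Proof.* Number the packets in order of transmission, and let $j=\lceil N/2\rceil$. Lemma 1, applied at slot $g_{n-j+1}$, gives $f_n\ge g_{n-j+1}+1+G_j$.

If packet $n$ is from node $i$, then $U_i(s)=f_n$ for the $m$ slots $s\in(g_n-m,g_n]$. Over these slots, $g_n-s$ averages $(m-1)/2$. Over a period, $g_n-g_{n-j+1}$ averages $(j-1)m/N\le m/2$. Hence (1) gives $J^\pi\ge\mathbb EG_j$, and Lemma 2 completes the proof. ∎

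### C. Priority Policy for Unreliable Links

Now replace each processor by an unreliable link. In each slot, every link may select one packet from its queue. That packet moves to the next queue with probability $\alpha\in(0,1)$, independently of everything else. After a failure, the link may select a different packet.

Lemmas 1 and 3 remain valid. Here $D(k,n)$ is the number of attempts that link $k$ makes on the packets in question after its $(n-1)$th success, up to and including its $n$th. These variables are geometric with mean $1/\alpha$.

Let $N\to\infty$ and $K/N\to\kappa\in(0,\infty)$, with $\alpha$ fixed. We use two known results.

- For each $u>0$, $G_{\lceil uN\rceil}/N$ converges in probability [18] to
$$\gamma(u)=\big(\kappa+u+2\sqrt{(1-\alpha)\kappa u}\big)/\alpha .$$
- With Bernoulli arrivals of rate $\rho<\alpha$, a stationary FIFO link has Bernoulli departures [19] and mean sojourn time $(1-\rho)/(\alpha-\rho)$.

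Define
$$\Phi(\rho)=\frac{\kappa\rho(1-\rho)}{\alpha-\rho},\qquad0\le\rho<\alpha .$$
Its derivative increases strictly from $\kappa/\alpha$ to infinity.

**Theorem 4 (Optimal Age over Unreliable Links).** *In this setting, suppose that the weights take finitely many fixed distinct values $\omega_b$, and that the fraction of nodes of weight $\omega_b$ tends to $\phi_b>0$. Put $h_\nu(x)=\max_b\sqrt{\omega_b}\,(\nu_b-x)^+$. Then*
$$\lim\frac{J^*}N=\max_\nu\Big\{\sum_b\phi_b\omega_b\nu_b-\frac12\int_0^\alpha h_\nu(\Phi'(\rho))^2\,d\rho\Big\}.\tag{8}$$
*Drop-free fixed-priority policies attain this limit. For unit weights it equals $\big(\kappa+\frac12+\frac43\sqrt{(1-\alpha)\kappa}\big)/\alpha$.*

*Proof.* With $z=1/\rho-1/\alpha$,
$$\frac{u+\Phi(\rho)}\rho=\frac{\kappa+u}\alpha+uz+\frac{\kappa(1-\alpha)}{\alpha^2z}.$$
The minimum over $z>0$ is $\gamma(u)$. Hence, for $x\ge\kappa/\alpha$,
$$\gamma^{-1}(x)=\max_\rho\{x\rho-\Phi(\rho)\}=\int_0^\alpha(x-\Phi'(\rho))^+\,d\rho.\tag{9}$$

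**Lower bound.** Fix $\nu$ and let $q_0=-h_\nu h_\nu'$, which is nonincreasing. Apply Lemma 3 with $q(y)=Nq_0(y/N)$, giving each node of weight $\omega_b$ the value $N\nu_b$. Since $G_n\ge n$, bounded convergence and (9) give
$$\frac1{N^2}\,\mathbb E\sum_nq(1+G_n)\to\int_0^\infty q_0(\gamma(u))\,du=\int_0^\alpha\!\!\int_{\Phi'(\rho)}^\infty q_0(x)\,dx\,d\rho=\frac12\int_0^\alpha h_\nu(\Phi'(\rho))^2\,d\rho .$$
This proves that $\liminf J^*/N$ is at least the right side of (8).

**The maximizer.** The objective in (8) tends to $-\infty$ as $|\nu|\to\infty$. It is differentiable, because lines of distinct slopes meet only once. Fix a maximizer $\nu$.

Let $E_b$ be the set of $\rho$ at which $b$ attains a positive maximum in $h_\nu(\Phi'(\rho))$. Up to endpoints, these intervals partition some $[0,\rho^*)$ with $\rho^*<\alpha$, in order of decreasing weight. On $E_b$, put $\omega(\rho)=\omega_b$ and $m(\rho)=\nu_b-\Phi'(\rho)$. The product $\omega m=\sqrt\omega\,h_\nu(\Phi')$ is nonincreasing.

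The first-order conditions say that $\int_{E_b}m=\phi_b$. The right side of (8) therefore equals
$$\int_0^{\rho^*}\omega m\Big(\frac m2+\Phi'\Big)d\rho.\tag{10}$$

**Upper bound.** Refine the intervals by points $0=R_0<\dots<R_P=\rho^*$, and let $r_c=R_c-R_{c-1}$. Divide the nodes into classes so that class $c$ has $N_c$ nodes of the corresponding weight, with $N_c/N\to\int_{R_{c-1}}^{R_c}m$.

Class $c$ requests the slots $\lceil j/r_c\rceil$, $j\ge1$, for its nodes in turn. The channel serves requests in order. Since $\rho^*<1$, each request waits at most $P$ slots. Every link selects the oldest packet of the smallest class present.

For the first $c$ classes, recursion (5) now holds with $e=0$. Hence
$$\mathbb E[F(K,n)-g_n]\le\mathbb E\sup_{j\ge1}\Big(G_j-\frac{j-1}{R_c}\Big)+O(1),$$
where the constant depends on the partition. Replace $(j-1)/R_c$ by the sum of the first $j-1$ terms of an independent sequence of geometric variables of mean $1/R_c$. By Jensen's inequality, this can only increase the mean. The supremum becomes the stationary sojourn time of the line under Bernoulli arrivals, whose mean is $K(1-R_c)/(\alpha-R_c)$.

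The total latency per slot of the first $c$ classes is therefore at most $N\Phi(R_c)+o(N)$. Inequality (7) holds with $m_c=N_c/r_c$ and an additional error $O(T)$.

Let $\bar a_c$ be the average of $\omega m$ on $[R_{c-1},R_c]$. These averages are nonincreasing, so summation by parts gives
$$\limsup\frac{J^\pi}N\le\sum_c\bar a_c\Big(\frac12\int_{R_{c-1}}^{R_c}m+\Phi(R_c)-\Phi(R_{c-1})\Big).$$
As the partition is refined, the right side tends to (10). This proves (8).

For unit weights, (9) turns the objective into $\nu-\int_{\kappa/\alpha}^\nu\gamma^{-1}(x)\,dx$ for $\nu\ge\kappa/\alpha$. The maximum is attained at $\nu=\gamma(1)$ and equals $\int_0^1\gamma(u)\,du$, which is the stated value. ∎

## V. Conclusions and Future Research

This paper determined the asymptotically minimal weighted AoIP for many nodes of comparable weights sharing a long non-preemptive pipeline. In the regime (R), only the mean and variance of the total processing time matter. Drop-free policies remain asymptotically optimal, while order-preserving round robin misses the optimal second-order constant. The same lower bound is tight to first order for a line of unreliable links whose length is proportional to the number of nodes.

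We have not determined the optimal constant for a fixed number of nodes. Nor have we treated non-preemptive pipelines with $N$ comparable to $V/\Delta^2$, where our bound on the cost of overtaking is no longer negligible. Node-dependent and heavy-tailed processing times are further directions.

## References

[1] C. Nikunram, W. Meesena, S. J. Turner, and S. Supittayapornpong, "Minimizing age of processed information in wireless networks," arXiv:2210.00956, 2022.

[2] R. D. Yates, Y. Sun, D. R. Brown III, S. K. Kaul, E. Modiano, and S. Ulukus, "Age of information: An introduction and survey," *IEEE J. Sel. Areas Commun.*, 2021.

[3] I. Kadota and E. Modiano, "Minimizing the age of information in wireless networks with stochastic arrivals," arXiv:1905.07020, 2019.

[4] Y. Sun, E. Uysal-Biyikoglu, and S. Kompella, "Age-optimal updates of multiple information flows," arXiv:1801.02394, 2018.

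[5] A. M. Bedewy, Y. Sun, and N. B. Shroff, "The age of information in multihop networks," *IEEE/ACM Trans. Netw.*, 2019.

[6] R. D. Yates, "Age of information in a network of preemptive servers," arXiv:1803.07993, 2018.

[7] F. Chiariotti, O. Vikhrova, B. Soret, and P. Popovski, "Age of information in multihop connections with tributary traffic and no preemption," *IEEE Trans. Commun.*, 2022.

[8] A. Sinha, S. Singhvi, P. D. Mankar, and H. S. Dhillon, "Peak age of information under tandem of queues," arXiv:2405.02705, 2024.

[9] V. Ramani, I. Seskar, and R. D. Yates, "Timely and energy-efficient multi-step update processing," arXiv:2411.19854, 2024.

[10] V. Tripathi, R. Talak, and E. Modiano, "Information freshness in multi-hop wireless networks," arXiv:2111.09217, 2021.

[11] P. W. Glynn and W. Whitt, "Departures from many queues in series," *Ann. Appl. Probab.*, 1991.

[12] Yu. Baryshnikov, "GUEs and queues," *Probab. Theory Relat. Fields*, 2001.

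[13] J. Gravner, C. A. Tracy, and H. Widom, "Limit theorems for height fluctuations in a class of discrete space and time growth models," *J. Stat. Phys.*, 2001.

[14] J. B. Martin, "Limiting shape for directed percolation models," *Ann. Probab.*, 2004.

[15] T. Bodineau and J. B. Martin, "A universality property for last-passage percolation paths close to the axis," *Electron. Commun. Probab.*, 2005.

[16] F. Baccelli, A. Borovkov, and J. Mairesse, "Asymptotic results on infinite tandem queueing networks," *Probab. Theory Relat. Fields*, 2000.

[17] E. G. Coffman and I. Mitrani, "A characterization of waiting time performance realizable by single-server queues," *Oper. Res.*, 1980.

[18] K. Johansson, "Shape fluctuations and random matrices," *Commun. Math. Phys.*, 2000.

[19] J. Hsu and P. Burke, "Behavior of tandem buffers with geometric input and Markovian output," *IEEE Trans. Commun.*, 1976.

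## Appendix: Proof of Lemma 2

For continuous functions $f_1,f_2,\dots$ on $[0,V]$, define
$$\Lambda_n(f)=\max_{0=v_0\le v_1\le\dots\le v_n=V}\ \sum_{i=1}^n\big(f_i(v_i)-f_i(v_{i-1})\big).$$
Let $B_1,B_2,\dots$ be independent standard Brownian motions. By [12], [13], $\Lambda_n(B)/\sqrt V$ is distributed as the largest eigenvalue $\lambda_n$ of an $n\times n$ GUE matrix with entries of unit variance. It is classical that $\mathbb E\lambda_n/\sqrt n\to2$. Each sum in the maximum is Gaussian with variance $V$, so the Borell–TIS inequality gives
$$\Pr\big(|\Lambda_n(B)-\mathbb E\Lambda_n(B)|>y\big)\le2e^{-y^2/(2V)}.\tag{11}$$

**Step 1: interpolation.** Let $V_k=\sum_{l\le k}\operatorname{Var}D_l$. Let $X_n$ be the piecewise linear function with
$$X_n(V_k)=\sum_{l\le k}\big(D(l,n)-\mathbb ED_l\big).$$
It is well defined because constant processing times contribute zero.

Deleting the first cell of each row after the first changes a path sum by at most $n\Delta$ and leaves one cell per processor. Conversely, any choice of one cell per processor with nondecreasing rows extends to a path. Rounding the $v_i$ down to points $V_k$ changes a sum in $\Lambda_n(X)$ by at most $2n\Delta$. Hence
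$$|1+G_n-M-\Lambda_n(X)|\le3n\Delta.\tag{12}$$

**Step 2: coupling.** Once $\Delta\le\tau$, we can cut $[0,V]$ at points $V_k$ into at most $N+1$ intervals, each of length at most $2\tau^2$. A *box* is one interval in one row.

Independently in each box, embed the centered partial sums in a Brownian motion by Skorokhod's theorem. The embedding time of a centered variable $\xi$ has mean $\mathbb E\xi^2$ and second moment at most $C\,\mathbb E\xi^4\le C\Delta^2\,\mathbb E\xi^2$, for an absolute constant $C$. By Doob's inequality, the largest difference between the cumulative embedding times and the cumulative variances is $O(\Delta\tau)=o(\tau^2)$ in $L^2$.

Let $\delta$ be the uniform distance, within a box, between this Brownian motion and the increment of $X_n$ from the left endpoint. By Brownian scaling and uniform continuity, $\delta/\tau\to0$ in probability, uniformly over boxes.

For $|\theta|\Delta\le\tau$, we have $\mathbb Ee^{\theta\xi/\tau}\le\exp(\theta^2\,\mathbb E\xi^2/\tau^2)$. Doob's inequality then bounds the exponential moments of $\delta/\tau$ of each fixed order, uniformly for late systems. By uniform integrability, late systems satisfy
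$$\mathbb E\exp\Big(\frac{6\delta}{\epsilon\tau}\Big)\le2\qquad\text{in every box.}$$

Concatenate the Brownian pieces in each row to obtain $B_1,B_2,\dots$. Any choice of $v_0,\dots,v_n$ uses boxes along a monotone path of at most $N+n$ boxes. There are at most $2^{N+n}$ such paths. Each box changes the sum by at most $2\delta$, and the boxes are independent. Markov's inequality and a union bound give, for $z\ge0$,
$$\Pr\big(|\Lambda_n(X)-\Lambda_n(B)|>\epsilon\tau(N+n)+z\big)\le4^{N+n}e^{-3(N+n)-z/\tau}\le e^{-(N+n)-z/\tau}.\tag{13}$$

**Step 3: conclusion.** Since $V=\tau^2N$, inequality (11) gives
$$\Pr\big(|\Lambda_n(B)-\mathbb E\Lambda_n(B)|>\epsilon\tau(N+n)+z\big)\le2e^{-\epsilon^2(N+n)/2-\epsilon z/(2\tau)}.\tag{14}$$
There is a constant $C_\epsilon$ with $|\mathbb E\lambda_n-2\sqrt n|\le\epsilon\sqrt n+C_\epsilon$ for all $n$. For late systems and all $n$, we therefore have
$$|\mathbb E\Lambda_n(B)-2\sqrt{Vn}|\le\epsilon\tau(N+n),\qquad3n\Delta\le\epsilon\tau(N+n).$$

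Define
$$Z=\sup_{n\ge1}\Big(|1+G_n-M-2\sqrt{Vn}|-4\epsilon\tau(N+n)\Big)^+ .$$
Using (12) and summing (13) and (14) over $n$, we obtain
$$\Pr(Z>2z)\le C'_\epsilon\,e^{-\epsilon^2N/2}\,e^{-\epsilon z/(2\tau)},$$
where $C'_\epsilon$ depends only on $\epsilon$. Thus $\mathbb EZ^3\le\tau^3$ for large $N$. Replacing $\epsilon$ by $\epsilon/4$ proves the lemma. ∎
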